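# Random Cuts Act as a Ridge: The Value of Randomized Conic Relaxations of Sparse Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, de Próspero Iglesias and Johnson (2025) bound Sparse Multiple Kernel Learning from below by a semidefinite program. For large instances they replace its matrix inequality by $N$ second order cone cuts along random directions. We determine what this randomized relaxation computes. For arbitrary positive semidefinite kernels and arbitrary labels on $n$ examples, its value is that of the semidefinite program with the combined kernel $K$ replaced by $K+\rho I$, where
$$\tfrac12\log\det(I+K/\rho)=\log(N/n).$$
With at most $n$ candidate kernels, this holds at any fixed confidence level, up to a factor $1+\epsilon$ in the value and an error $O(\log\log(N/n))$ in the equation. We prove a corresponding law for random semidefinite blocks of every order. The proof rests on two-sided tail bounds for the Gaussian sketched inverse that do not depend on the dimension or the condition number. It follows that on every instance, principal submatrices of order $(2+o(1))\log(N/n)$ are asymptotically at least as strong as $N$ random cuts. The constant $2$ is optimal.

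## 1 Introduction

Let $y\in\{-1,1\}^n$ be labels and $K_1,\dots,K_q\succeq0$ be $n\times n$ kernel matrices. Fix $C,\lambda>0$ and $k_0\in\mathbb N$, and put $K(\beta)=\sum_j\beta_jK_j$. Sparse Multiple Kernel Learning (SMKL) is the problem
$$\min_{\substack{\beta\ge0,\ \|\beta\|_1=1\\ \|\beta\|_0\le k_0}}\ \max_{\substack{\alpha\in[0,C]^n\\ y^T\alpha=0}}\ \sum_i\alpha_i-\tfrac12(y\circ\alpha)^TK(\beta)(y\circ\alpha)+\lambda\|\beta\|_2^2 .\tag{1}$$

Bertsimas et al. (2025) certify solutions of (1) with the following relaxation. Let $\mathcal D$ be the convex set of all $\eta\in\mathbb R$, $\theta\ge0$, $\sigma\in\mathbb R^n_+$, $\gamma\in\mathbb R^n$, $\beta,\omega\in\mathbb R^q_+$ and $z\in[0,1]^q$ with
$$1-\sigma_i\le y_i(\eta+\gamma_i)\ \ \forall i,\qquad \sum_j\beta_j=1,\qquad\sum_jz_j\le k_0,\qquad\beta_j^2\le z_j\omega_j\ \ \forall j.$$
With $f=C\sum_i\sigma_i+\theta/2+\lambda\sum_j\omega_j$, their *Full SDP* is, in Schur complement form,
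$$\inf_{\mathcal D}\ \{f:\ \theta K(\beta)\succeq\gamma\gamma^T\}.\tag{2}$$

The constraint in (2) is a linear matrix inequality of order $n+1$, and it exhausts memory in their experiments at a few hundred examples. They therefore test it only on principal submatrices of order $\ell$, or only along random vectors. We study the second device and allow it any block order $\ell\ge2$. For independent standard Gaussian matrices $X_1,\dots,X_N\in\mathbb R^{n\times(\ell-1)}$, let
$$f_{\ell,N}=\inf_{\mathcal D}\ \{f:\ X_j^T(\theta K(\beta)-\gamma\gamma^T)X_j\succeq0\ \ \forall j\in[N]\}.\tag{3}$$
Each constraint is a linear matrix inequality of order $\ell$. For $\ell=2$ it is a second order cone cut along a uniformly random direction.

Their randomized relaxation is the case $\ell=2$ together with the *basis cuts* $\theta[K(\beta)]_{ii}\ge\gamma_i^2$. Our results cover both versions, so the basis cuts may be counted as part of $\mathcal D$ throughout. If they are, let $\kappa\ge1$ satisfy $[K_j]_{ii}\ge\operatorname{tr}(K_j)/(\kappa n)$ for all $i,j$. Kernels with constant diagonal have $\kappa=1$. If the basis cuts are omitted, set $\kappa=1$ for all kernels.

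Bertsimas et al. note that the bound improves as cuts are added, but do not quantify the improvement. We ask: **which learning problem does (3) solve at a finite $N$?**

### 1.1 Contribution and Structure

The answer involves the effective dimension $d_K(u)=\operatorname{tr}K(K+uI)^{-1}$. Define
$$J_\ell(K,\rho)=\frac12\int_\rho^\infty\big(d_K(u)-\ell+2\big)_+\frac{du}u,\qquad \rho_\ell(K,t)=\inf\{\rho>0:J_\ell(K,\rho)\le t\}.\tag{4}$$
Note that $J_2(K,\rho)=\frac12\log\det(I+K/\rho)$, the information gain of Gaussian process regression (Srinivas et al., 2010). Consider the deterministic problem
$$V_\ell(t)=\inf_{\mathcal D}\ \big\{f:\ \theta\big[K(\beta)+\rho_\ell(K(\beta),t)I\big]\succeq\gamma\gamma^T\big\}.\tag{5}$$
The constraint is dropped when $\rho_\ell=\infty$, as happens for $t<0$. Problem (5) is the Full SDP with a ridge added to the kernel.

Our main result, Theorem 6, states that with probability at least $1-\delta$,
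$$V_\ell(t-\xi)\le f_{\ell,N}\le(1+\epsilon)V_\ell(t+\xi),\qquad t=\log\frac Nn .$$
For $q\le n$ and fixed $\epsilon,\delta,\kappa$, the error is $\xi=O(\log(\ell+t))$. It does not depend on the spectra, the labels, $C$, $\lambda$ or $k_0$, and it involves $n$ only through $N/n$.

Section 2 discusses earlier work. Section 3 estimates the probability that a single block is violated, and Section 4 deduces the value of (3). Section 5 evaluates this value and compares it with the principal submatrix hierarchy. All proofs are in the appendices.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$, and we abbreviate $m=\ell-1$ and $k=\ell-2$. Unmarked norms are Euclidean or spectral. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. The eigenvalues of $K$ are $\mu_1\ge\dots\ge\mu_n$. The $j$th elementary symmetric polynomial is $e_j$, and $\mu_{-i}$ is the list $\mu$ without its $i$th entry.

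## 2 Literature Review

Three lines of work bear on (3). For semidefinite formulations of kernel learning in general, see Lanckriet et al. (2004).

### 2.1 Outer Approximations of the Semidefinite Cone

Blekherman, Dey, Molinaro and Sun (2022) and Song and Parrilo (2023) measure how far cones defined by small blocks can be from the semidefinite cone. Their bounds concern the whole cone and do not give the value of a particular instance. Blekherman, Dey, Shu and Sun (2022) constrain the spectra of locally semidefinite matrices through elementary symmetric polynomials, and we use their idea in Theorem 9. Cuts read off from a dual optimal solution recover the semidefinite bound (see Günlük et al., 2026), whereas the cuts in (3) ignore the data.

### 2.2 Randomly Sampled Constraints

The scenario approach (Calafiore and Campi, 2006; Calafiore, 2010) brackets a sampled convex program in $D$ variables between two chance constrained programs. Their violation levels are roughly $1/N$ and $D/N$. A similar factor of the dimension separates the general bounds for random convex hulls (Hayakawa et al., 2023). Pafis (2026) identifies the hull threshold with the Cramér transform for uniform measures on convex bodies, again up to a power of the dimension.

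Here $D\approx n$, and the governing parameter is the logarithm of the number of cuts. A factor $n$ is therefore a first order error whenever $N$ is polynomial in $n$. Our lower bound on $f_{\ell,N}$ uses the Helly argument of Calafiore and Campi. Our upper bound closes this gap for every kernel. In isotropic settings, the scale $\log(N/n)$ is familiar from random polytopes (Gluskin, 1989; Litvak et al., 2005).

### 2.3 Sketching as Implicit Regularization

A single sketch is known to act as a ridge. Mutný et al. (2020) show this in expectation for determinantal sampling. LeJeune et al. (2024) prove that $X(X^TKX)^{-1}X^T$ is asymptotically equivalent to $(K+\rho I)^{-1}$, where $d_K(\rho)$ equals the sketch size. They assume proportional dimensions and a bounded spectrum. These results describe a typical sketch, while the binding constraints in (3) are the most atypical of $N$ sketches.

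For $\ell=2$, the relevant tail is that of a Gaussian quadratic form. For complex Gaussian blocks, Gao et al. (1998) give a closed formula, and Moustakas (2011) computes large deviations for complex matrices with independent entries. For real blocks, conic integral geometry gives upper bounds in terms of the statistical dimension (Amelunxen et al., 2014). We need matching upper and lower bounds for real blocks and arbitrary spectra, and we derive them next.

## 3 The Probability That One Block Is Violated

In this section $K\succeq0$ is fixed, and $X\in\mathbb R^{n\times m}$ and $g\in\mathbb R^m$ are independent and standard Gaussian. Proofs are in Appendix A.

### 3.1 The Rate Function

Let $p_i(u)=\mu_i/(\mu_i+u)$, and let $Z_u$ be a sum of independent Bernoulli variables with these means. Then $\mathbb EZ_u=d_K(u)$ and
$$\pi_j(u):=\mathbb P(Z_u=j)=\frac{e_j(\mu)\,u^{-j}}{\det(I+K/u)}.$$
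We use the theorem of Darroch (1964): *every mode of a sum of independent Bernoulli variables differs from its mean by less than one.*

**Lemma 1.** *Let $\rho>0$, $d=d_K(\rho)$ and $J=J_\ell(K,\rho)$.*

*(a) $d\le k+2\sqrt{kJ}+2J$.*

*(b) If $d\le k+\frac12$, then $J\le\frac12\log2$.*

*(c) If $d>k$, then $e^{-2J}/(4m)\le\pi_k(\rho)\le e^{-2J}$.*

### 3.2 An Exact Density and Its Tail

The matrix $K-\gamma\gamma^T$ has at most one negative eigenvalue. By rotation invariance, its probability of violating a block can be expressed through functions of the form
$$F_K(\rho)=\mathbb P\big(X^TKX\not\succeq\rho\,gg^T\big).$$
If $\operatorname{rank}K\ge m$, then $F_K$ is the distribution function of $R=1/\big(g^T(X^TKX)^{-1}g\big)$. The density of $R$ has a formula with only nonnegative terms.

**Proposition 2.** *Suppose $\operatorname{rank}K\ge m$. Let $w_i=e_k(\mu_{-i})/e_k(\mu)$, and let $\zeta$ be a standard Gaussian vector. Then $R$ has density $\psi(\rho)/\rho$, where*
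$$\psi(\rho)=\frac{\sqrt{\pi_k(\rho)}}{2\sqrt{2\pi}}\int_0^\infty\sqrt{\pi_k(u)}\,\sum_iw_ip_i(u)\,\mathbb E\Big[\zeta_i^2\Big(\sum_jp_j(\rho)(1-p_j(u))\zeta_j^2\Big)^{1/2}\Big]\frac{du}u.\tag{6}$$

**Theorem 3.** *For every $K\succeq0$ and $\rho>0$, with $J=J_\ell(K,\rho)$,*
$$\frac{e^{-J}}{m^2\sqrt{m+J}}\ \lesssim\ F_K(\rho)\ \lesssim\ m^{3/2}e^{-J}.$$

### 3.3 Violation Probabilities

For $\gamma\in\mathbb R^n$, define the excess of a block by
$$\operatorname{ex}(X)=\max_{\|v\|=1}\big\{\gamma^TXv-\|K^{1/2}Xv\|\big\}.$$
The constraint $X^T(K-\gamma\gamma^T)X\succeq0$ fails exactly when $\operatorname{ex}(X)>0$. When $X^TKX$ is invertible, this is the event $\gamma^TX(X^TKX)^{-1}X^T\gamma>1$. The next statement is thus a two-sided tail bound for the sketched inverse.

**Proposition 4.** *Let $\rho>0$, $J=J_\ell(K,\rho)$ and $\epsilon\in(0,1)$.*

*(a) If $\gamma^T(K+\rho I)^{-1}\gamma\ge1$, then $\mathbb P(\operatorname{ex}(X)>0)\gtrsim m^{-2}(m+J)^{-1/2}e^{-J}$.*

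*(b) If $\gamma^T(K+\rho I)^{-1}\gamma\le1-\epsilon$, then $\mathbb P(\operatorname{ex}(X)>-\sqrt{\epsilon\rho})\lesssim m^{3/2}\epsilon^{-1/2}e^{-J}$.*

## 4 The Value of the Randomized Relaxation

We now pass from one block to $N$ blocks. Proofs are in Appendix B.

### 4.1 Repairing Violated Blocks

By Proposition 4 and a union bound, a fixed point survives about $e^J$ blocks. The optimizer in (3) can do better, because it chooses $\gamma$ after seeing the blocks. Increasing $y_i\gamma_i$ never increases the hinge loss, so a whole orthant of corrections is free. The next result shows that these corrections gain almost a factor $n$.

**Proposition 5.** *There is an absolute constant $c_1$ with the following property. Let $N\ge n$, $t=\log(N/n)$, $\rho>0$ and $\epsilon,\delta\in(0,\frac12]$. Suppose that*
$$\gamma^T(K+\rho I)^{-1}\gamma\le1-\epsilon,\qquad J_\ell(K,\rho)\ge t+c_1\log\frac{\ell+t}{\epsilon\delta}.$$
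*Then with probability at least $1-\delta$ there is $\Delta\in\mathbb R^n$ such that*
$$0\le y_i\Delta_i\le\epsilon\sqrt{\rho/n}\quad\forall i\in[n],\qquad X_j^T\big(K-(\gamma+\Delta)(\gamma+\Delta)^T\big)X_j\succeq0\quad\forall j\in[N].$$

### 4.2 The Ridge Law

Helly's theorem shows that the optimizer cannot gain much more than a factor $n+q$. Together with Proposition 5, this gives our main result.

**Theorem 6.** *There is an absolute constant $c_0$ with the following property. Consider any instance of SMKL, any $\ell\ge2$ and $N\ge n$, and any $\epsilon,\delta\in(0,\frac12]$. Put*
$$t=\log\frac Nn,\qquad\xi=c_0\log\frac{\kappa\,(1+q/n)(\ell+t)}{\epsilon\delta}.$$
*Then with probability at least $1-\delta$,*
$$V_\ell(t-\xi)\ \le\ f_{\ell,N}\ \le\ (1+\epsilon)\,V_\ell(t+\xi).$$

For fixed $\ell,\kappa,\epsilon,\delta$ and $q\le n$, the shift by $\xi$ amounts to multiplying or dividing $N$ by a power of $2+\log(N/n)$.

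The theorem also gives a simple necessary number of cuts. Suppose $K_j$ has unit diagonal and $B\ge\frac12$. The point with $\beta_j=1$, $\gamma=y$, $\eta=0$ and $\theta=2B$ has value $\lambda+B$, and it is feasible whenever the ridge is at least $n/(2B)$. So on the event in Theorem 6, the bound $f_{2,N}$ can exceed $(1+\epsilon)(\lambda+B)$ only if
$$N\ \ge\ e^{-\xi}\,n\,\det\big(I+2BK_j/n\big)^{1/2}.$$

## 5 Consequences for the Relaxation Hierarchy

We use Theorem 6 to answer two questions. Proofs are in Appendix C.

**Q1.** When is the value of the random cut relaxation known up to a factor $1+o(1)$?

**Q2.** How do random cuts compare with principal submatrices?

### 5.1 Asymptotically Exact Values (Q1)

For nonzero kernels, let $r_0=\min_j\operatorname{tr}(K_j)/\|K_j\|$.

**Corollary 7.** *In Theorem 6, let $\ell=2$ and $t\ge2\xi$, and put $a=\exp(4\xi/\min(r_0,t))$. With probability at least $1-\delta$,*
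$$a^{-1}V_2(t)\le f_{2,N}\le(1+\epsilon)\,a\,V_2(t).$$

In particular, suppose $q\le n$ and $\kappa$ is bounded. Then $f_{2,N}/V_2(t)\to1$ in probability whenever $t\to\infty$ and $r_0/\log t\to\infty$. If $r_0$ is larger still, the ridge dominates the kernel and the value becomes explicit.

**Corollary 8.** *Consider a sequence of instances with unit diagonal kernels, $q\le n$, and fixed $C$ and $\lambda$. Suppose the mean label $\bar y$ stays bounded away from $\pm1$. If $N/n\to\infty$ and $\log(N/n)=o(r_0)$, then in probability*
$$f_{2,N}=(1+o(1))\,(1-\bar y^2)\log(N/n).$$

In this regime the leading term depends on the class proportions and not on the features. The slow growth is qualitatively consistent with Table 6 of Bertsimas et al. (2025). There, random cuts raise the bound by at most $1.05$ on each of ten datasets, while the Full SDP reaches values as large as $431.97$.

### 5.2 Comparison with Principal Submatrices (Q2)

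Let $f^{\rm PM}_{\ell'}$ be the infimum of $f$ over $\mathcal D$ when all principal submatrices of order at most $\ell'$ of
$$\begin{pmatrix}\theta&\gamma^T\\ \gamma&K(\beta)\end{pmatrix}$$
are required to be positive semidefinite.

**Theorem 9.** *If $T\ge0$ and $\ell'\ge\ell+2\sqrt{(\ell-2)T}+2T$, then $V_\ell(T)\le f^{\rm PM}_{\ell'}$ on every instance. Hence, in the setting of Theorem 6 and with $T=t+\xi$, with probability at least $1-\delta$,*
$$f_{\ell,N}\le(1+\epsilon)f^{\rm PM}_{\ell'}.$$

Take $\ell=2$, $q\le n$, bounded $\kappa$ and $\epsilon=\delta=1/t\to0$. Then order $(2+o(1))\log(N/n)$ matches $N$ random cuts up to a factor $1+o(1)$.

The constant $2$ cannot be lowered. Take $q=1$, $K_1=I$, $\bar y=0$ and $1\ll t\ll n$. Corollary 8 gives $f_{2,N}=(1+o(1))t$. On the other hand, the point $\gamma=y$, $\theta=\ell'-1$ shows that $f^{\rm PM}_{\ell'}\le\lambda+(\ell'-1)/2$.

## 6 Conclusion

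Random cuts turn the semidefinite relaxation of SMKL into the same relaxation with a ridge added to the kernel. The ridge is the noise level at which the information gain equals $\log(N/n)$, and larger blocks obey the same law with the rate function (4).

Our results are theoretical. We have not optimized $c_0$, so Theorem 6 should not be read as a numerical prediction for small $N/n$. It remains open to find the second order term in the law and the correct dependence on $q$ when $q\gg n$.

## Appendix A: Deferred Proofs from Section 3

**Proof of Lemma 1.** If $d\le k$, then $J=0$ and there is nothing to prove. Assume $d>k$. We have $-u\,d_K'(u)=\operatorname{Var}Z_u$. Write $v(x)$ for this variance at the point where $d_K(u)=x$. Then
$$2J=\int_k^d\frac{x-k}{v(x)}\,dx.$$

(a) We have $v(x)\le x$. For $k=0$ this gives $2J\ge d$. For $k\ge1$ it gives $2J\ge d-k-k\log(d/k)$. The right side is strictly increasing in $d>k$. It is at least $2J$ at $d=k+2\sqrt{kJ}+2J$, because $\log(1+2s+2s^2)\le2s$ for $s=\sqrt{J/k}$.

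(b) Since $Z_u$ is an integer, $\mathbb E(Z_u-k)(Z_u-k-1)\ge0$. Thus $v(x)\ge(x-k)(k+1-x)$, and $2J\le\int_0^{1/2}ds/(1-s)=\log2$.

(c) We have $u\frac{d}{du}\log\pi_k(u)=d_K(u)-k$. Hence $\pi_k(\rho)=\pi_k(u_*)e^{-2J}$, where $d_K(u_*)=k$. For $k=0$ we read this as $u_*=\infty$ and $\pi_0(u_*)=1$. For $k\ge1$, Darroch's theorem shows that $k$ is the mode of $Z_{u_*}$. Markov's inequality gives $\mathbb P(Z_{u_*}\le2k)\ge\frac12$, so $\pi_k(u_*)\ge1/(4k+2)\ge1/(4m)$. ∎

**Proof of Proposition 2.** We may take $K=\operatorname{diag}(\mu)$. Let $W=X^TKX$, which is almost surely invertible, and let $W_1$ be its first column. Let $\varphi\ge0$ be measurable. In the integral over $g$, substitute $g=Wv$ and use polar coordinates for $v$. The law of $W$ is invariant under orthogonal conjugation, so
$$\mathbb E\varphi(R)=\frac{2^{1-m/2}}{\Gamma(m/2)}\int_0^\infty r^m\,\mathbb E\Big[\varphi\Big(\frac1{r^2W_{11}}\Big)e^{-r^2\|W_1\|^2/2}\det W\Big]\frac{dr}r.\tag{7}$$

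Write $X=[x,G]$, where $G$ has $k$ columns. Put $Q=x^TKx$, $b=Kx$ and $K'=K-bb^T/Q$. Then
$$W_{11}=Q,\qquad\|W_1\|^2=Q^2+\|G^Tb\|^2,\qquad\det W=Q\det(G^TK'G).$$

Condition on $x$, and let $B=1+r^2\|b\|^2$. The weight $e^{-r^2\|G^Tb\|^2/2}$ has mean $B^{-k/2}$. Under the normalized weight, the columns of $G$ are independent Gaussians with covariance $\Sigma=(I+r^2bb^T)^{-1}$. By the Cauchy–Binet formula, the mean of $\det(G^TK'G)$ is then $k!$ times the coefficient of $s^k$ in $\det(I+s\Sigma K')$. The matrix determinant lemma gives
$$\det(I+s\Sigma K')=\frac{\det\big(I+sK+(r^2-s/Q)bb^T\big)}B=\frac{\det(I+sK)}{BQ}\sum_i\frac{\mu_i(1+r^2Q\mu_i)x_i^2}{1+s\mu_i}.$$

Change variables from $r$ to $\rho=1/(r^2Q)$, so that $dr/r$ becomes $d\rho/(2\rho)$. Put $h_i=x_i\sqrt{1+\mu_i/\rho}$. Then
$$BQ=h^TKh,\qquad \frac Q\rho=\sum_jp_j(\rho)h_j^2,\qquad r^mQB^{-k/2}=\frac{\rho^{-k/2}\sqrt{Q/\rho}}{(h^TKh)^{k/2}},$$
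and the coefficient of $s^k$ is $e_k(\mu)\sum_iw_i\mu_ih_i^2/(h^TKh)$.

The remaining weight $e^{-r^2Q^2/2}=e^{-Q/(2\rho)}$ has mean $\det(I+K/\rho)^{-1/2}$, and after normalization it makes $h$ standard Gaussian. So (7) equals $\int\varphi(\rho)\psi(\rho)\,d\rho/\rho$ with
$$\psi(\rho)=\frac{k!\sqrt{e_k(\mu)\pi_k(\rho)}}{2^{m/2}\,\Gamma(m/2)}\ \mathbb E\Big[\frac{\sum_iw_i\mu_ih_i^2}{(h^TKh)^{k/2+1}}\Big(\sum_jp_j(\rho)h_j^2\Big)^{1/2}\Big].$$

Finally, insert
$$(h^TKh)^{-k/2-1}=\frac1{\Gamma(k/2+1)}\int_0^\infty(2u)^{-k/2-1}e^{-h^TKh/(2u)}\frac{du}u .$$
The new weight has mean $\det(I+K/u)^{-1/2}$ and turns $h_i$ into $\sqrt{1-p_i(u)}\,\zeta_i$. The identities $\mu_i(1-p_i(u))=u\,p_i(u)$ and $\Gamma(m/2)\Gamma(k/2+1)=2^{-k}\sqrt\pi\,k!$ now give (6). ∎

**Proof of Theorem 3.** If $\operatorname{rank}K\le k$, then $F_K(\rho)=1$ and $J=0$. So assume $\operatorname{rank}K\ge m$, and write $d=d_K(\rho)$.

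It suffices to treat $d\ge k+\frac12$. For larger $\rho$, the upper bound is trivial by Lemma 1(b), and the lower bound follows from the boundary case because $F_K$ is increasing.

*Upper bound.* By Cauchy–Schwarz, each expectation in (6) is at most $\sqrt{d+2}$. Let $u_0=e_m(\mu)/e_k(\mu)$. Since $\sum_iw_i\mu_i=mu_0$, we have $\sum_iw_ip_i(u)\le mu_0/u$. We use this for $u\ge u_0$.

For $u\le u_0$ we use $\sum_iw_ip_i(u)\le d_K(u)$ and $\pi_k(u)=\pi_m(u)\,u/u_0$, together with
$$\frac{\pi_m(u)}{(m+1)(m+2)}\le\mathbb E\frac1{(Z_u+1)(Z_u+2)}=\int_0^1s\,\mathbb E(1-s)^{Z_u}ds\le\int_0^\infty se^{-sd_K(u)}ds=\frac1{d_K(u)^2}.$$
These estimates give
$$\int_0^\infty\sqrt{\pi_k(u)}\sum_iw_ip_i(u)\frac{du}u\le m+2(m+2).$$
By Lemma 1(c) and $d-k\ge\frac12$,
$$\psi(\rho)\lesssim m\sqrt{d+2}\;e^{-J}\lesssim m^{3/2}(d-k)e^{-J}.\tag{8}$$

*Lower bound.* Restrict the integral in (6) to those $u$ with $k+\frac18\le d_K(u)\le k+\frac14$. On this range $|u\,d_K'(u)|\le m$, so its $du/u$ measure is at least $1/(8m)$. Lemma 1(b) and (c) give $\pi_k(u)\ge1/(8m)$ there. Since $w_i\in[0,1]$ and $\sum_i(1-w_i)=k$, we also have $\sum_iw_ip_i(u)\ge d_K(u)-k\ge\frac18$.

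Put $a_j=p_j(\rho)(1-p_j(u))$. Then $\sum_ja_j\ge d-d_K(u)\ge(d-k)/2$. By Cauchy–Schwarz,
$$\mathbb E\Big[\zeta_i^2\Big(\sum_ja_j\zeta_j^2\Big)^{1/2}\Big]\ge\frac{\sum_ja_j\,\mathbb E\,\zeta_i^2|\zeta_j|}{(\sum_ja_j)^{1/2}}\gtrsim\sqrt{d-k}.$$
Lemma 1(a) gives $d-k\le k+3J$. With Lemma 1(c) we obtain
$$\psi(\rho)\gtrsim m^{-2}\sqrt{d-k}\;e^{-J}\gtrsim m^{-2}(m+J)^{-1/2}(d-k)e^{-J}.\tag{9}$$

Bounds (8) and (9) hold at every point of $(0,\rho]$. Integrate them using $\rho\,\partial J/\partial\rho=-(d-k)/2$ and $J\to\infty$ as $\rho\to0$. This gives
$$m^{-2}\int_J^\infty\frac{e^{-s}}{\sqrt{m+s}}\,ds\lesssim F_K(\rho)\lesssim m^{3/2}\int_J^\infty e^{-s}ds,$$
which proves the theorem. ∎

**Proof of Proposition 4.** (a) The smallest eigenvalue of $K-\gamma\gamma^T$ is at most $-\rho$. The other eigenvalues are at most $\mu_1,\dots,\mu_{n-1}$, respectively. By rotation invariance, we can couple $X$ with independent standard Gaussian vectors $g,g_1,\dots,g_n\in\mathbb R^m$ so that
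$$X^T(K-\gamma\gamma^T)X\preceq\sum_{i=1}^n\mu_ig_ig_i^T-\rho gg^T.$$
Hence $\mathbb P(\operatorname{ex}(X)>0)\ge F_K(\rho)$, and Theorem 3 applies.

(b) Define $\tau>0$ by $\tau^2=\rho\,(1-\gamma^T(K+\rho I)^{-1}\gamma)$, so that $\tau^2\ge\epsilon\rho$. Put
$$\tilde K=K\oplus0,\qquad\tilde\gamma=(\gamma,\tau),\qquad A=\tilde K-\tilde\gamma\tilde\gamma^T.$$
Then $\tilde\gamma^T(\tilde K+\rho I)^{-1}\tilde\gamma=1$, so $-\rho$ is an eigenvalue of $A$. By interlacing, the remaining eigenvalues $\nu_1,\dots,\nu_n$ satisfy $0\le\nu_i\le\mu_i$. Let $M=\operatorname{diag}(\nu)$. Differentiate the identity
$$(u-\rho)\det(M+uI)=u\det(K+uI)\big(1-\tilde\gamma^T(\tilde K+uI)^{-1}\tilde\gamma\big)$$
at $u=\rho$. This gives
$$\frac{\det(M+\rho I)}{\det(K+\rho I)}=\rho\,\tilde\gamma^T(\tilde K+\rho I)^{-2}\tilde\gamma\ge\frac{\tau^2}\rho\ge\epsilon .$$
Since $d_M\le d_K$, it follows that
$$J_\ell(K,\rho)-J_\ell(M,\rho)\le\frac12\int_\rho^\infty(d_K(u)-d_M(u))\frac{du}u\le\frac12\log\frac1\epsilon .$$

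Form $\tilde X$ by appending an independent standard Gaussian row $h^T$ to $X$. Suppose $\operatorname{ex}(X)>-\tau$, with maximizer $v$. Given $X$, the event $h^Tv\ge1$ has probability more than $1/7$. On this event $\tilde\gamma^T\tilde Xv>\|\tilde K^{1/2}\tilde Xv\|$, so $\tilde X^TA\tilde X\not\succeq0$. Therefore $\mathbb P(\operatorname{ex}(X)>-\tau)\le7F_M(\rho)$. Theorem 3 applied to $M$ completes the proof. ∎

## Appendix B: Deferred Proofs from Section 4

We first need a one-sided restricted isometry estimate. Its proof combines a standard net argument with the sorting decomposition from compressed sensing (Candès et al., 2006). For $a=(a_1,\dots,a_N)\in(\mathbb R^m)^N$, write $\mathbf Xa=\sum_jX_ja_j$ and $H(a)=\sum_i[(\mathbf Xa)_i]_+$.

**Lemma 10.** *There is an absolute constant $c_2\ge1$ with the following property. Let $N\ge n$, $\delta\in(0,\frac12]$ and $L=m+\log(N/n)+\log(1/\delta)$. With probability at least $1-\delta$,*
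$$H(a)\ge\frac n4\|a\|-c_2\sqrt{nL}\sum_j\|a_j\|\qquad\text{for all }a.$$

**Proof.** Let $A$ be a large absolute constant and $c_2=5\sqrt A$. If $n\le AL$, the right side is nonpositive. Otherwise let $s=\lfloor n/(AL)\rfloor$, so that $s\ge n/(2AL)$.

For each set of $s$ blocks, choose a $\frac1{30}$-net of the unit vectors supported on those blocks, with at most $61^{sm}$ points. The logarithm of the total number of net points is at most
$$s\big(\log(eN/s)+5m\big)\le n\,\frac{6+\log(2eA)}A .$$

For a fixed unit vector $a$, the vector $\mathbf Xa$ is standard Gaussian. The quantity $H(a)$ is a $\sqrt n$-Lipschitz function of it, with mean $n/\sqrt{2\pi}$. By Gaussian concentration, $H(a)\ge0.35n$ and $\|\mathbf Xa\|\le2\sqrt n$, except with probability $2e^{-n/1000}$. For large $A$, both bounds hold at all net points except with probability $2e^{-n/2000}\le\delta$.

On this event, every $a$ supported on at most $s$ blocks satisfies $\|\mathbf Xa\|\le3\sqrt n\|a\|$. It therefore satisfies $\|\mathbf Xa\|_1\le3n\|a\|$ and $H(a)\ge(0.35-0.1)n\|a\|$.

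For general $a$, sort the blocks by decreasing norm and split them into consecutive groups $a^{(0)},a^{(1)},\dots$ of $s$ blocks. Then $\sum_{i\ge1}\|a^{(i)}\|\le s^{-1/2}\sum_j\|a_j\|$, and so
$$H(a)\ge\frac n4\|a^{(0)}\|-3n\sum_{i\ge1}\|a^{(i)}\|\ge\frac n4\|a\|-\frac{13\,n}{4\sqrt s}\sum_j\|a_j\|.$$
Since $n/\sqrt s\le\sqrt{2AnL}$, the lemma follows. ∎

**Proof of Proposition 5.** Put
$$\Lambda=\frac{\ell+t}{\epsilon\delta},\qquad L=m+t+\log\frac2\delta,\qquad\tau=\sqrt{\epsilon\rho},\qquad b=\frac{\epsilon}{c_2}\sqrt{\frac\rho{nL}}.$$
Then $\Lambda\ge8$, $L\le\Lambda$, $b\le\epsilon\sqrt{\rho/n}$ and $c_2b\sqrt{nL}\le\tau$. Let $\mathcal B=\{\Delta:0\le y_i\Delta_i\le b\ \ \forall i\}$, and define
$$\Phi(\Delta,a)=\sum_j\big[(\gamma+\Delta)^TX_ja_j-\|K^{1/2}X_ja_j\|\big],\qquad S=\sum_j\big(\operatorname{ex}(X_j)+\tau\big)_+^2 .$$

*Step 1: a sufficient condition.* We have $\min_{\Delta\in\mathcal B}\Delta^T\mathbf Xa=-b\sum_i[-y_i(\mathbf Xa)_i]_+$. Apply Lemma 10, with $\delta/2$, to the Gaussian matrices $-\operatorname{diag}(y)X_j$. With probability at least $1-\delta/2$, every $a$ satisfies
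$$\min_{\Delta\in\mathcal B}\Phi(\Delta,a)\le\sum_j\|a_j\|\big(\operatorname{ex}(X_j)+\tau\big)-\frac{bn}4\|a\|\le\Big(\sqrt S-\frac{bn}4\Big)\|a\|.$$

The function $\Phi$ is affine in $\Delta$ and concave in $a$. If $S\le(bn/4)^2$, the minimax theorem gives one $\Delta\in\mathcal B$ with $\Phi(\Delta,a)\le0$ for all $\|a\|\le1$. Taking $a$ supported on a single block shows that $\gamma+\Delta$ satisfies that block. It remains to prove $\mathbb P(S>(bn/4)^2)\le\delta/2$.

*Step 2: the size of $S$.* Let $\mathcal E=\{\operatorname{ex}(X)>-\tau\}$. For large $c_1$, Proposition 4(b) gives $\mathbb P(\mathcal E)\le\bar p:=e^{-t}\Lambda^{-c_1/2}$.

Let $x_0=(K+\rho I)^{-1}\gamma$, so that $x_0^TKx_0+\rho\|x_0\|^2\le1$. For unit $v$,
$$\gamma^TXv=x_0^TKXv+\rho\,x_0^TXv\le\|K^{1/2}Xv\|+\rho\|X^Tx_0\|.$$
Hence $\operatorname{ex}(X)\le\sqrt{\rho Y}$ for a $\chi^2_m$ variable $Y$.

Take $T=2m+4\log(1/\bar p)$. From $Y\le T+4e^{(Y-T)/4}$ and $\mathbb Ee^{Y/4}=2^{m/2}$ we get $\mathbb E[Y1_{\mathcal E}]\le\bar p\,(T+4)$. Therefore
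$$\mathbb ES\le2\rho N\,\mathbb E[(Y+1)1_{\mathcal E}]\lesssim c_1\rho n\Lambda^{1-c_1/2}.$$
On the other hand, $(bn/4)^2\gtrsim\rho n\Lambda^{-3}$. Markov's inequality bounds the probability in question by an absolute multiple of $c_1\Lambda^{4-c_1/2}$. For large $c_1$ this is at most $1/\Lambda\le\delta/2$. ∎

**Proof of Theorem 6.** Write $\xi=c_0\log\Lambda$, where now $\Lambda=\kappa(1+q/n)(\ell+t)/(\epsilon\delta)\ge8$. We show that each inequality fails with probability at most $\delta/2$.

*Upper bound.* Let $\epsilon'=\epsilon/8$. Since $f\ge\lambda/q>0$ on $\mathcal D$, we can fix a point feasible for $V_\ell(t+\xi)$ with value at most $(1+\epsilon')V_\ell(t+\xi)$. Put $K=K(\beta)$ and $\rho=\rho_\ell(K,t+\xi)<\infty$. If $\theta=0$ or $\rho=0$, the point is feasible for (2), and hence for (3).

Otherwise $J_\ell(K,\rho)=t+\xi$ by continuity. Put $\theta'=\theta/(1-\epsilon')^2$ and $\bar\gamma=\gamma/\sqrt{\theta'}$. Then $\bar\gamma^T(K+\rho I)^{-1}\bar\gamma\le1-\epsilon'$. For $c_0\ge3c_1$, Proposition 5 applies to $\bar\gamma$ with parameters $\epsilon'/\kappa$ and $\delta/2$. Let $\Delta$ be the vector it provides, and replace $(\theta,\gamma)$ by $(\theta',\gamma+\sqrt{\theta'}\Delta)$.

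The new point satisfies all $N$ blocks. It satisfies the hinge constraints with the same $\eta$ and $\sigma$, because $y_i\Delta_i\ge0$.

If $\mathcal D$ includes the basis cuts, we must check these too. We have $1\le J_\ell(K,\rho)\le\operatorname{tr}K/(2\rho)$, so $\rho/n\le\kappa K_{ii}$. Thus $|\Delta_i|\le\epsilon'\sqrt{K_{ii}}$, while $|\bar\gamma_i|\le(1-\epsilon')\sqrt{K_{ii}}$. So the basis cuts still hold.

The value of the new point is at most $(1+\epsilon')(1-\epsilon')^{-2}V_\ell(t+\xi)\le(1+\epsilon)V_\ell(t+\xi)$.

*Lower bound.* If $t<\xi$, then $V_\ell(t-\xi)=\inf_{\mathcal D}f$ and the claim is trivial. Assume $t\ge\xi$, and let $D=n+q$. Then $N\ge n\Lambda^{c_0}\ge2D$.

For $r\in\mathbb N$, take the points of $\mathcal D$ with norm at most $r$ and $f\le V_\ell(t-\xi)-1/r$. Let $\mathcal X_r$ be their projection onto $(\theta,\gamma,\beta)$. This is a compact convex subset of an affine space of dimension $D$. The event $f_{\ell,N}<V_\ell(t-\xi)$ is the increasing union, over $r$, of the events that some point of $\mathcal X_r$ satisfies all blocks. So it suffices to bound each of these events.

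Every point of $\mathcal X_r$ violates the constraint defining $V_\ell(t-\xi)$. The violation persists for a slightly larger ridge $\rho>0$, and this ridge has $J_\ell(K(\beta),\rho)\le t-\xi$. If $\theta=0$, then $\gamma\ne0$ and a random block is violated almost surely. If $\theta>0$, apply Proposition 4(a) to $\gamma/\sqrt\theta$. In both cases, a random block is violated with probability at least $p$, where $p$ does not depend on the point and
$$pN\gtrsim(\ell+t)^{-5/2}e^{\xi}\,n\ge n\Lambda^{c_0-5/2}.$$

Suppose some point of $\mathcal X_r$ satisfies all blocks, and let $x^*$ be the unique such point of least norm. The $N$ convex constraint sets and the convex set $\{x\in\mathcal X_r:\|x\|<\|x^*\|\}$ have no common point. By Helly's theorem, some $D+1$ of them have no common point. The last set must be among these, since all the others contain $x^*$.

Hence there is a set of $D$ blocks such that $x^*$ is the least norm point of $\mathcal X_r$ satisfying those blocks. For a fixed set of $D$ blocks, that point is independent of the other $N-D$ blocks. A union bound shows that the event has probability at most
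$$\binom ND(1-p)^{N-D}\le\exp\big(D\log(eN/D)-pN/2\big).$$
Here $D\log(eN/D)\le(n+q)(1+t)\le n\Lambda$. For large $c_0$ we have $pN/2\ge2n\Lambda$, so the probability is at most $e^{-\Lambda}\le\delta/2$. ∎

## Appendix C: Deferred Proofs from Section 5

**Proof of Corollary 7.** Every $K=K(\beta)$ satisfies $\operatorname{tr}K\ge r_0\|K\|$. Let $s\ge t/2$ and $\rho=\rho_2(K,s)$. If $\rho\le\|K\|$, then $d_K(\rho)\ge\operatorname{tr}K/(2\|K\|)\ge r_0/2$. Otherwise $d_K(\rho)\ge\operatorname{tr}K/(2\rho)\ge J_2(K,\rho)\ge t/2$. Therefore
$$\Big|\frac{\partial}{\partial s}\log\rho_2(K,s)\Big|=\frac2{d_K(\rho)}\le\frac4{\min(r_0,t)}.$$
So moving $s$ from $t$ to $t\pm\xi$ changes the ridge by a factor of at most $a$.

Since $K+a\rho I\preceq a(K+\rho I)$, a decrease of the ridge by this factor is offset by multiplying $\theta$ by $a$. Hence $V_2(t+\xi)\le aV_2(t)$ and $V_2(t)\le aV_2(t-\xi)$. Now apply Theorem 6. ∎

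**Proof of Corollary 8.** By Corollary 7 with $\epsilon=\delta=1/t$, it suffices to evaluate $V_2(t)$. Every $K=K(\beta)$ has trace $n$ and $\|K\|\le n/r_0=o(n/t)$. Moreover,
$$\frac n{2\rho}\Big(1-\frac{\|K\|}{2\rho}\Big)\le J_2(K,\rho)\le\frac n{2\rho}.$$
So all eigenvalues of $K+\rho_2(K,t)I$ equal $(1+o(1))\,n/(2t)$, uniformly in $\beta$.

For the upper bound, use a single kernel and take $\eta=\bar y$, $\gamma=y-\bar y\mathbf 1$ and $\sigma=0$. This is feasible with $\theta=(2+o(1))\,t(1-\bar y^2)$. The basis cuts hold because $|\gamma_i|\le2$ and $\theta\to\infty$. The value is $(1+o(1))\,t(1-\bar y^2)$.

For the lower bound, every feasible point has $f\ge(1-o(1))\big(C\sum_i\sigma_i+\frac tn\|\gamma\|^2\big)$. Let $\alpha_i=\frac{2t}n(1-y_i\bar y)$. Then $y^T\alpha=0$, and eventually $\alpha\in[0,C]^n$ because $t=o(r_0)$ and $r_0\le n$. Multiplying the hinge constraints by $\alpha_i$ and summing gives
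$$C\sum_i\sigma_i+\frac tn\|\gamma\|^2\ge2t(1-\bar y^2)-\frac{2t}n(y-\bar y\mathbf 1)^T\gamma+\frac tn\|\gamma\|^2\ge t(1-\bar y^2).\qquad∎$$

**Proof of Theorem 9.** We show that a point feasible for $f^{\rm PM}_{\ell'}$ is feasible for $V_\ell(T)$. If $\theta=0$, the minors of order two force $\gamma=0$, and we are done. Otherwise let $K=K(\beta)$ and $A=K-\gamma\gamma^T/\theta$. We may assume $A\not\succeq0$. Then $A$ has one negative eigenvalue $-\rho$, and its other eigenvalues satisfy $0\le\nu_i\le\mu_i$.

By Schur complements, all principal minors of $A$ of order at most $\ell'-1$ are nonnegative. Summing those of order $j$ gives
$$e_j(\nu)-\rho\,e_{j-1}(\nu)\ge0,\qquad1\le j\le\ell'-1.$$
Let $Z$ be a sum of independent Bernoulli variables with means $\nu_i/(\nu_i+\rho)$. The display says that $\mathbb P(Z=j)$ is nondecreasing for $0\le j\le\ell'-1$. So $Z$ has a mode at least $\ell'-1$, and Darroch's theorem gives
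$$d_K(\rho)\ge\mathbb EZ>\ell'-2\ge k+2\sqrt{kT}+2T.$$
Lemma 1(a) now forces $J_\ell(K,\rho)>T$. Hence $\rho_\ell(K,T)\ge\rho$, and the constraint in (5) holds. The second assertion follows from Theorem 6. ∎

## References

- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.
- D. Bertsimas, C. de Próspero Iglesias and N. A. G. Johnson. Sparse multiple kernel learning: alternating best response and semidefinite relaxations. *Transactions on Machine Learning Research*, 2025.
- G. Blekherman, S. Dey, M. Molinaro and S. Sun. Sparse PSD approximation of the PSD cone. *Mathematical Programming*, 2022.
- G. Blekherman, S. Dey, K. Shu and S. Sun. Hyperbolic relaxation of $k$-locally positive semidefinite matrices. *SIAM Journal on Optimization*, 2022.
- G. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 2010.
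- G. Calafiore and M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.
- E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.
- H. Gao, P. Smith and M. Clark. Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels. *IEEE Transactions on Communications*, 1998.
- E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 1989.
- O. Günlük, P. Jünger, J. Linderoth, A. Lodi and J. Luedtke. Sparse cuts for the positive semidefinite cone. arXiv:2603.09864, 2026.
- S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields*, 2023.
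- G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 2004.
- D. LeJeune, P. Patil, H. Javadi, R. Baraniuk and R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.
- A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics*, 2005.
- A. Moustakas. Tails of random matrix diagonal elements: the case of the Wishart inverse. arXiv:1104.1910, 2011.
- M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- M. Pafis. Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972, 2026.
- D. Song and P. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Mathematical Programming*, 2023.
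- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
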